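# The Threshold between Memorization and Generalization in Systematic Connectionist Networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*A network is called systematic if substitutions of fillers and exchanges of roles in its input can be compensated by changes of its weights. This paper analyzes systematic analytic networks with one output, trained on uniformly random strings of length $n$ over $q$ letters with noise-free targets. Let $D$ be the dimension of the family of functions the network computes, and suppose $n\to\infty$, $D\to\infty$ and $D=o(q^n)$. Near generic weights there is a sharp transition at $D$ examples, whatever the hidden layers are. With $(1-\varepsilon)D$ examples, almost all training outputs can be adjusted independently and almost all other outputs remain free. With $(1+\varepsilon)D$ examples, almost all outputs are locally determined. For sums of polynomial modules of bounded degree, each with $o(D)$ parameters, the conclusion is global: every weight vector that fits the examples of a generic teacher agrees exactly with that teacher on almost all strings. The same results hold for fixed $n$ when $D$ is not of the order of a power of $q$, and this restriction is necessary. The method also gives the threshold for random loss of binding units in generic, redundantly coded tensor products of high rank.*

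## 1. Introduction

Smolensky [20] introduced the tensor product representation so that connectionist networks could process structured objects. One motive was the challenge of Fodor and Pylyshyn [5] to explain why competence with some structures should bring with it competence with others. For a network that learns, the challenge has a quantitative form. How many structures can the network treat as unrelated facts, and after how many is its response to the remaining ones settled?

### 1.1. Annihilators and hidden units

Section 3.8 of [20] identifies the difficulty. Structures share constituents, so their representations satisfy exact linear relations, there called *annihilators*. A linear associator that has learned its responses to *ax*, *bx* and *ay* has no choice about *by*. Symbolic inputs are thus far from general position, and counting parameters does not by itself give the capacity of a network. The conclusion of [20] asks for an extension of the analysis to hidden units, and for an analysis of the effect of discarding binding units.

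With hidden units the relations among outputs become nonlinear, and there is little prospect of listing them. This paper locates the capacity using only their symmetry. Under the sampling and growth assumptions of the abstract, the results are as follows.

- At generic weights, annihilators and their nonlinear analogues cost a vanishing fraction of the capacity $D$ (Section 3.1).
- The fraction of outputs locally determined by the training set jumps from 0 to 1 at $D$ examples (Sections 3.1–3.4).
- In a sum of polynomial modules of bounded degree, each with $o(D)$ parameters, a further $o(D)$ examples turn local determination into global uniqueness on almost all strings (Section 3.5).
- A generic tensor product of rank $n\to\infty$, whose factors spread $r\ge2$ dimensions over $q\ge(1+c)r$ units, can with high probability be recovered from a random $(1+\varepsilon)r^n$ of its $q^n$ binding units (Section 3.6).

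### 1.2. Why the transition is sharp

If the transition were gradual, a theorem of Bourgain would supply small sets of examples that appreciably help to determine a given output. By the exchange property of dependence, the members of such a set can themselves be determined by other small sets. Composing these two steps shows that an arbitrarily small increase in the training set has a substantial effect, which is incompatible with a gradual transition. The composition could fail if the small sets were confined to nearly closed clusters of strings. The symmetry of long strings excludes such clusters.

The passage to global uniqueness is a separate, algebraic argument. Since the modules are interchangeable, any example that removes an ambiguity about the whole network also gives information about one fixed module. A single module has too few parameters for this to happen often.

### 1.3. Outline of the paper

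Section 2 gives definitions and examples and relates them to earlier work. Section 3 contains the theorems and proofs. Section 4 discusses their limitations.

## 2. Systematic Networks: Definition and Examples

### 2.1. Networks and dependence

Let $X$ be the set of strings of length $n$ over an alphabet of size $q\ge2$, and let $N=|X|=q^n$. Let $G$ be the group generated by permutations of the fillers within any one positional role and by permutations of the roles.

**Definition 2.1.** A *network* is a real-analytic map $F:\mathbb R^m\to\mathbb R^X$. Its output on the string $x$ at the weight vector $w$ is $F_x(w)$. The network is *systematic* if for each $\gamma\in G$ there is a diffeomorphism $\tilde\gamma$ of $\mathbb R^m$ with $F_{\gamma x}(\tilde\gamma w)=F_x(w)$ for all $x$ and $w$.

**Definition 2.2.** For $S\subseteq X$, the *rank* $\rho(S)$ is the maximum over $w$ of the dimension spanned by $\{\nabla F_x(w):x\in S\}$. A weight vector is *generic* if it attains this maximum for every $S$. The *dimension* of the network is $D=\rho(X)$, and
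$$\operatorname{cl}S=\{x:\rho(S\cup\{x\})=\rho(S)\}.$$

By analyticity, the generic vectors form an open set of full measure. Hence $\rho$ is the rank function of a family of vectors, and so of a matroid. If the network is systematic, $\rho$ is $G$-invariant.

The constant rank theorem gives the following interpretation near any generic $w$.

- If $\rho(S)=|S|$, then $S$ is *independent*: every sufficiently small change of the outputs on $S$ can be realized.
- If $x\in\operatorname{cl}S$, then $x$ is *locally determined*: near $w$, its output is a function of the outputs on $S$.
- If $x\notin\operatorname{cl}S$, then $x$ is *free*: along some arc through $w$, its output changes while the outputs on $S$ stay fixed.

Local determination allows a distant weight vector to fit the same examples and answer differently. The next notion excludes this.

**Definition 2.3.** An *additive polynomial network* has the form
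$$F_x(w)=\sum_{j=1}^h a_j\,\phi_x(\theta_j),\qquad w=(a_j,\theta_j)_{j\le h},\quad a_j\in\mathbb R,\ \theta_j\in\mathbb R^P,$$
where each $\phi_x$ is a polynomial of degree at most $d$, with $d\ge1$. The family $\phi$ is its *module*. A string $x$ is *forced* by $S$ if $F_x$ lies in the field of rational functions generated over $\mathbb C$ by $\{F_y:y\in S\}$.

Write $F_S=(F_y)_{y\in S}$. If $x$ is forced, there is a polynomial identity $Q_1(F_S)F_x=Q_2(F_S)$ with $Q_1(F_S)\not\equiv0$. Consequently, for almost every *teacher* $w$ and for **every** $w'$,
$$F_S(w')=F_S(w)\ \Longrightarrow\ F_x(w')=F_x(w).\tag{1}$$
Since $X$ is finite, one null set of exceptional teachers serves for all such pairs $(S,x)$.

**Definition 2.4.** A *sample of density* $u$ contains each string independently with probability $u$. Put $p_*=D/N$. A sample at *load* $s$ has density $sp_*$, and thus expected size $sD$.

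All limits are taken along a sequence of networks or matroids, whose index is suppressed.

**Definition 2.5.** The sequence is *admissible* if $D\to\infty$, $D/q^n\to0$, and one of the following holds:

(a) $n\to\infty$, with $q$ varying arbitrarily;

(b) $n$ is fixed and, for each $1\le j<n$, the ratio $D/q^j$ tends to $0$ or to $\infty$.

### 2.2. Examples

Let $\Psi(x)=\sum_i\mathbf f_{x_i}\otimes\mathbf r_i$, with linearly independent filler vectors and linearly independent role vectors. The vectors $\mathbf f_a\otimes\mathbf r_i$ are then linearly independent and are permuted by $G$. Each $\gamma$ is therefore represented by an invertible linear map.

- A linear associator reading $\Psi(x)$ is systematic. Its independent sets are the sets without an annihilator. An associator reading the higher-order conjunctions $\Psi(x)^{\otimes k}$ is also systematic, for every $k$.
- Any analytic network that receives its input through freely adjustable linear functions of $\Psi(x)$ is systematic. This includes logistic networks of any depth and width.
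- The module $\phi_x(\theta)=(\sum_i\theta_{i,x_i})^3$ gives a systematic network with $h$ cubic hidden units and $P=nq$. Suppose $h\to\infty$ and $h\le n/3$. The three-way interactions among three disjoint groups of $\lfloor n/3\rfloor$ roles form a general tensor with $h$ rank-one terms. Thus $D$ is of order $hnq$, the sequence is admissible, and $D/P\to\infty$.
- The module $\phi_x(\theta)=\prod_i\theta_{i,x_i}$ gives the problem of completing a tensor with $h$ rank-one terms from some of its entries. For fixed $n\ge3$, with $h\to\infty$ and $h=o(q)$, we have $D=h(n(q-1)+1)$. This sequence too is systematic and admissible, with $D/P\to\infty$.

### 2.3. Previous results

For linear associators on conjunctions of binary fillers, the problem concerns the rank of random tensor powers, or the closely related erasure decoding of Reed–Muller codes. It has been studied in various ranges of degree [1–3, 13, 19, 21]. These results use the particular polynomials involved. Where they apply they are sharper than Theorem 3.1, since they allow no exceptional strings.

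The idea that symmetry alone can locate an erasure threshold is due to Kudekar et al. [11], who treat doubly transitive linear codes of constant rate. Weaker symmetry is considered in [12], and products of two random codes in [18]. Here the rate $D/N$ may vanish arbitrarily fast, the group is not doubly transitive, and the family of functions may be nonlinear.

For nonlinear polynomial models, Vapnik–Chervonenkis bounds [8] give sufficient sample sizes without a sharp constant. The use of the Jacobian matroid in completion problems is developed in [10]. Hamaguchi and Tanigawa [9] determine the sample size for recovering a whole tensor with a fixed number of rank-one terms.

Deducing uniqueness from tangency conditions is an established method for secant varieties [4, 14] and in rigidity theory [7]. Equation (5) below is a condition of this kind. The criterion of Massarenti and Mella [14] assumes that the secant variety has its expected dimension and that the Gauss map is nondegenerate. Lemma 3.11 needs neither assumption.

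## 3. Systematic Networks: Properties

### 3.1. The threshold

**Theorem 3.1.** *Consider an admissible sequence of $G$-invariant matroids of rank $D$ on $X$. Let $S$ be a sample at a fixed load $s>0$. For every string $x$,*
$$\Pr[x\in\operatorname{cl}S]\longrightarrow\begin{cases}0&\text{if }s<1,\\ 1&\text{if }s>1.\end{cases}$$

The proof occupies Sections 3.2–3.4.

**Corollary 3.2.** *For an admissible sequence of systematic networks, the following hold at generic weights with probability tending to one. At a fixed load $s<1$, the sample becomes independent after deletion of $o(D)$ strings, and all but $o(N)$ strings are free. At a fixed load $s>1$, all but $o(N)$ strings are locally determined.*

**Proof.** Delete each $x\in S$ that lies in $\operatorname{cl}(S\setminus\{x\})$. What remains is independent, and the expected number deleted is at most $sD\Pr[x\in\operatorname{cl}S]$. All the assertions now follow from Theorem 3.1 and Markov's inequality. □

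**Remark.** Each order of magnitude excluded by Definition 2.5(b) is a real exception. Fix $1\le j<n$, let $q\to\infty$, and take the linear associator on $\Psi^{\otimes j}$. Then $D\sim\binom njq^j$. With limiting probability $\exp(-s\binom nj)$, no sampled string agrees with $x$ in the first $j$ roles, and in that case $x$ is free. So the conclusion of Theorem 3.1 fails at every $s>1$.

### 3.2. Diffusion among strings

Apart from transitivity, only one property of $G$ will be used. For a stochastic matrix $T$ on $X$, write $T_x$ for the probability measure in row $x$. Norms are Euclidean.

**Lemma 3.3.** *Along an admissible sequence, let $T$ be a $G$-invariant stochastic matrix with entries at most $Cp_*$, where $C$ is fixed. Then $Q=T^{\mathsf T}T$ satisfies $\|Q_x\|^2=o(p_*)$.*

**Proof.** Identify $X$ with $\mathbb Z_q^n$. Then $T(x,y)=\nu(y-x)$ for a probability measure $\nu$ that is *radial*, meaning that it depends only on Hamming weight. We must show that $\|\nu*\nu\|^2=o(p_*)$. Let $v_j=\binom nj(q-1)^j$ be the size of the sphere of weight $j$.

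If $n$ is fixed, each $p_*v_j$ tends to $0$ or $\infty$. Hence
$$\|\nu*\nu\|^2\le\|\nu\|^2\le\sum_{j=0}^n\min(1/v_j,\ C^2p_*^2v_j)=o(p_*).$$

Now let $n\to\infty$, and suppose that $\|\nu*\nu\|^2\ge cp_*$ along a subsequence, with $c>0$. Then $cp_*\le\|\nu\|^2\le Cp_*$. Put $M=\min(D,N/D)$, so that $M\to\infty$ and $M\le\sqrt N$. Define
$$\psi=\begin{cases}\hat\nu^{\,2}&\text{if }D\le\sqrt N,\\ (\nu*\nu)/\|\nu\|^2&\text{otherwise,}\end{cases}$$
where the Fourier transform is normalized by $\hat\nu(0)=1$. In both cases $\psi$ is a radial positive-definite function on $\mathbb Z_q^n$ with $0\le\psi\le\psi(0)=1$. Using Parseval's identity in the first case, we obtain constants $c',C'>0$ with
$$\sum\psi\le C'M,\qquad\sum\psi^2\ge c'M.$$
Let $\epsilon=c'/(2C')$. The set $B=\{\psi\ge\epsilon\}$ is a union of spheres, and $c'M/2\le|B|\le C'M/\epsilon$.

Put $j_0=\lceil n/2\rceil$ if $q\ge3$, and $j_0=\lfloor n/4\rfloor$ if $q=2$. We need two facts.

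(i) For $j<j_0$, we have $v_{j+1}\ge2v_j$.

(ii) The ratio $v_j/\sqrt N$ tends to infinity uniformly over $j_0\le j\le n$ if $q\ge3$, and over $j_0\le j\le n-j_0$ if $q=2$.

Fact (i) follows from $v_{j+1}/v_j=(n-j)(q-1)/(j+1)$. By log-concavity, (ii) need only be checked at the endpoints. For $q\ge3$ we have $v_{j_0}\ge(2q)^{n/2}/(n+1)$ and $v_n\ge(4q/3)^{n/2}$. For $q=2$ and large $n$ we have $v_{j_0}\ge2^{0.8n}$.

Thus $B$ consists of spheres of weight below $j_0$ and, when $q=2$, antipodes of such spheres. By (i), the largest sphere in $B$ has size $v_j\ge|B|/4\ge c'M/8$ for some $1\le j<j_0$. Let $z,z'$ be independent uniform points of this sphere. Replacing the sphere by its antipode does not change the law of $z-z'$.

Write $\psi(y-y')=\langle e_y,e_{y'}\rangle$ with unit vectors $e_y$. Then
$$\mathbb E\,\psi(z-z')=\|\mathbb E\,e_z\|^2\ge\langle\mathbb E\,e_z,e_0\rangle^2\ge\epsilon^2.\tag{2}$$
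If $W$ is the weight of $z-z'$, then $\psi(z-z')\le\min(1,C'M/v_W)$. To contradict (2), it suffices to show that $v_W/M\to\infty$ in probability. We may assume that $j$ is constant or tends to infinity.

If $j$ is constant, then $W=2j$ with probability tending to one, and $v_{2j}/v_j\to\infty$.

If $j\to\infty$, let $I$ be the hypergeometric overlap of two random supports of size $j$. Then $W$ is distributed as $2j-2I+\operatorname{Bin}(I,\frac{q-2}{q-1})$, so
$$\mathbb EW=2j-\frac{j^2q}{n(q-1)}\ge\frac{5j}4,\qquad\operatorname{Var}W\le5j.$$
Hence $W\ge9j/8$ with probability tending to one. Also $W\le n/2$ when $q=2$. If $W\ge j_0$, apply (ii). Otherwise (i) gives $v_W\ge2^{j/8}v_j$. □

### 3.3. Closures of random samples

Let $S_u$ be a sample of density $u$, and put $g(u)=\Pr[x\in\operatorname{cl}S_u]$. By transitivity this does not depend on $x$.

**Lemma 3.4.** $1-p_*/u\le g(u)\le u/p_*$.

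**Proof.** A random $G$-translate of a basis meets a set $B$ in an independent set of expected size $p_*|B|$. So $\rho(B)\ge p_*|B|$, and
$$uN\ge\mathbb E\rho(S_u)=\mathbb E\rho(\operatorname{cl}S_u)\ge Dg(u).\tag{3}$$
For the other bound, the elements $x\in S_u$ with $x\notin\operatorname{cl}(S_u\setminus\{x\})$ are independent. Their expected number is at least $uN(1-g(u))$ and at most $D$. □

The next lemma says that a few well-chosen examples accomplish little more than a somewhat larger number of random ones.

**Lemma 3.5.** *Let $S=S_u$, and let $H$ be any random set, possibly depending on $S$. For $0<v\le1-u$,*
$$\frac{\mathbb E|\operatorname{cl}(S\cup H)|}{N}\le g(u+v)+\frac{\mathbb E|H|}{vN}.$$

**Proof.** Let $R$ be a sample of density $v$, independent of $(S,H)$. Consider the elements $x\in R\cap\operatorname{cl}(S\cup H)$ with $x\notin\operatorname{cl}(S\cup(R\setminus\{x\}))$. They are independent over $S$, so there are at most $|H|$ of them. Their expected number is at least
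$$v\bigl(\mathbb E|\operatorname{cl}(S\cup H)|-\mathbb E|\operatorname{cl}(S\cup R)|\bigr).$$
Finally, $S\cup R$ is a sample of density at most $u+v$. □

**Lemma 3.6.** *Let $T$ be as in Lemma 3.3. Suppose that $p/p_*$ has a finite positive limit, and fix $0<\eta<1$. There are densities $u\in[(1+2\eta)p,(1+3\eta)p]$ such that $\operatorname{Var}T_x(\operatorname{cl}S_u)\to0$.*

**Proof.** By transitivity $T$ is doubly stochastic, so $\nu=Q_x$ is a probability measure. We first prove the assertion for $\nu$. By Lemma 3.3, $\tau=\|\nu\|/\sqrt p\to0$.

Let $b_1,\dots,b_\ell$ be independent draws from $\nu$, and define
$$\Phi(S)=\frac1\ell\,\mathbb E_b\bigl[\rho(S\cup\{b_1,\dots,b_\ell\})-\rho(S)\bigr]\in[0,1].$$
By submodularity, adding an element to $S$ changes $\Phi$ by an amount in $[-1/\ell,0]$. The Efron–Stein inequality and Russo's formula give
$$\operatorname{Var}\Phi(S_u)\le-\frac u\ell\,\frac{d}{du}\mathbb E\,\Phi(S_u).$$
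Integrating over the stated interval, we find a $u$ with $\operatorname{Var}\Phi(S_u)\le4/(\eta\ell)$.

The law of $S_u\cup\{b_1\}$ has density $\nu(S)/u$ with respect to the law of $S_u$. This density has variance at most $\tau^2$. Adding up to $\ell$ draws therefore changes the law by at most $\ell\tau$ in total variation. Now
$$1-\Phi(S)=\frac1\ell\sum_{i=1}^\ell\mathbb E_b\,\nu\bigl(\operatorname{cl}(S\cup\{b_1,\dots,b_{i-1}\})\bigr).$$
So $1-\Phi(S_u)-\nu(\operatorname{cl}S_u)$ lies in $[0,1]$ and has mean at most $\ell\tau$. It follows that
$$\operatorname{Var}\nu(\operatorname{cl}S_u)\le\frac8{\eta\ell}+2\ell\tau,$$
which tends to zero for $\ell=\lceil\tau^{-1/2}\rceil$.

Let $\Gamma$ be the covariance matrix of the indicators of the events $y\in\operatorname{cl}S_u$. It is invariant and positive semidefinite, with trace at most $N$. By invariance and the Cauchy–Schwarz inequality,
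$$\operatorname{Var}T_x(\operatorname{cl}S_u)=\frac{\operatorname{tr}\Gamma Q}{N}\le\left(\frac{\operatorname{tr}Q\Gamma Q}{N}\right)^{1/2}=\bigl(\operatorname{Var}\nu(\operatorname{cl}S_u)\bigr)^{1/2}.\qquad□$$

We also use a standard covariance inequality (compare [15]).

**Lemma 3.7.** *Let $\xi_y$ be increasing $\{0,1\}$-valued functions of a sample. For any index sets $B,B'$,*
$$\operatorname{Cov}\Bigl(\prod_B\xi_y,\prod_{B'}\xi_y\Bigr)\le\sum_{y\in B,\ y'\in B'}\operatorname{Cov}(\xi_y,\xi_{y'}),$$
*and every term on the right is nonnegative.*

**Proof.** The function $\sum_B\xi_y-\prod_B\xi_y$ is increasing. By Harris's inequality, replacing first one product and then the other by the corresponding sum cannot decrease the covariance. Harris's inequality also gives the last assertion. □

### 3.4. Proof of the threshold

The total influence of a function $f$ on a product space is $\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in coordinate $i$.

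**Theorem 3.8** (Bourgain). *For all $C,\alpha>0$ there are $k\in\mathbb N$ and $\delta>0$ with the following property. Let $f$ be a $\{0,1\}$-valued function of finitely many independent, identically distributed bits of any bias, with total influence at most $C$ and variance at least $\alpha$. With probability at least $\delta$, a random input $\omega$ has a set $J$ of at most $k$ coordinates such that $|\mathbb E[f\mid\omega_J]-\mathbb Ef|\ge\delta$.*

See the appendix of [6] and, for this formulation, [16, Section 10.5]. The proof in [16] is written for $\alpha=0.01$ and is the same for any fixed $\alpha$.

**Proof of Theorem 3.1.** By Helly's selection theorem, we may assume that $g(sp_*)$ converges for every $s>0$ to a nondecreasing function $g_\infty(s)$. Lemma 3.4 gives $1-1/s\le g_\infty(s)\le s$. It is therefore enough to prove that $g_\infty\in\{0,1\}$ at every point of differentiability, since these points are dense.

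Suppose instead that $g_\infty$ is differentiable at $s_0$ and that $0<g_\infty(s_0)<1$. Apply the mean value theorem to $g(sp_*)$ on $[s_0,s_0+t]$, and let $t\to0$ sufficiently slowly. This gives densities $p$ with
$$p/p_*\to s_0,\qquad g(p)\to g_\infty(s_0),\qquad pg'(p)=O(1).$$
From now on $S$ is a sample of density $p$.

*Step 1: small helpful sets.* The indicator of $x\in\operatorname{cl}S$ has total influence $p(1-p)g'(p)$, so Theorem 3.8 applies. Conditioning on $k$ coordinates lowers its mean by at most $kp=o(1)$. The deviations supplied by the theorem are therefore positive.

Call $Y\subseteq X\setminus\{x\}$ a *booster* for $x$ if $|Y|\le k$ and
$$\Pr[x\in\operatorname{cl}(S\cup Y)\setminus\operatorname{cl}S]\ge\delta.$$
In Theorem 3.8, take $Y$ to be the sampled elements of $J$, and discard the event that $x$ itself is sampled. After halving $\delta$, we conclude that a sample of density $p$ contains a booster for $x$ with probability at least $\delta$.

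A *trial* consists of a fresh sample $R$ of density $p$ and, for each $x$, a uniformly chosen booster $Y_x\subseteq R$. Set $Y_x=\varnothing$ if there is none. Trials are independent of $S$.

The matrix $\Pr[y\in Y_x]$ is $G$-invariant. Its entries are at most $p$, and its common row sum $\sigma$ lies in $[\delta,k]$. Dividing it by $\sigma$ gives a matrix $T$ to which Lemma 3.6 applies.

Say that $x$ *succeeds* in the trial if $x\in\operatorname{cl}(S\cup Y_x)\setminus\operatorname{cl}S$. This has probability at least $\delta^2$. If $x$ succeeds, choose by a fixed rule a minimal $Z_x\subseteq Y_x$ with $x\in\operatorname{cl}(S\cup Z_x)$. Otherwise let $Z_x=\varnothing$. By the exchange property,
$$y\in Z_x\ \Longrightarrow\ y\in\operatorname{cl}\bigl(S\cup(Z_x\setminus\{y\})\cup\{x\}\bigr).\tag{4}$$

*Step 2: determining the members of a booster.* Put $\lambda=\delta^2/2$. Call $y$ *popular* in a trial if it belongs to at least $\lambda/p$ of the sets $Z_x$. At most $\lambda|R|/p$ of these sets contain an unpopular element, and this bound has mean $\lambda N$. So for a uniformly random $x$, with probability at least $\lambda$, the string $x$ succeeds and every element of $Z_x$ is popular.

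Define $b(y)=\Pr[y\text{ is popular}\mid S,\ y\in R]$, which is a function of $S$. For any $\beta>0$, the expected number of popular $y$ with $b(y)<\beta$ is at most $\beta pN$.

Let $0<\eta<1$, and let $U$ be a sample of density at least $2\eta p$, independent of $S$. Then
$$\Pr[y\in\operatorname{cl}(S\cup U)\mid S]\ge b(y)(1-e^{-\lambda})\eta^k.\tag{$*$}$$
To see this, condition on $S$ and on $y\in R$, and draw another sample $R'$ of density $p$. If $y$ is popular, then with probability at least $1-e^{-\lambda}$ the sample $R'$ contains an $x$ with $y\in Z_x$. In that event (4) puts $y$ in the closure of $S$ together with at most $k$ elements of $(R\cup R')\setminus\{y\}$.

Retain each element of $(R\cup R')\setminus\{y\}$ with probability $\eta$. The required elements all survive with probability at least $\eta^k$. The retained set is a sample of $X\setminus\{y\}$ of density at most $2\eta p$, so monotonicity gives $(*)$.

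*Step 3: separating scales.* For uniformly random $x$, define a measure on $[0,1]$ by
$$\mu(I)=\mathbb E\,|\{y\in Z_x:b(y)\in I\}|.$$
Its mass is at most $k$. Pass to a subsequence on which it converges weakly to a measure $\mu_\infty$. Choose $\beta_1\in(0,1)$ with $\mu_\infty((0,\beta_1])<\lambda/2$.

Now fix an arbitrary $\eta\in(0,1)$, and choose further constants in this order:
$$\pi=\bigl(\beta_1(1-e^{-\lambda})\eta^k\bigr)^k,\qquad L=\Bigl\lceil\frac{128}{\pi^2\lambda^3}\Bigr\rceil,\qquad0<\beta_0<\min(\beta_1,\eta/L).$$
Since $[\beta_0,\beta_1]$ is closed, eventually $\mu([\beta_0,\beta_1])<\lambda/2$.

Call a trial *regular* for $x$ if $x$ succeeds and each $y\in Z_x$ is popular with $b(y)\notin[\beta_0,\beta_1]$. For uniformly random $x$, this has probability at least $\lambda/2$.

*Step 4: a small set with a large effect.* Take $u$ from Lemma 3.6. Let $U$ be a sample of density $(u-p)/(1-p)$, which eventually lies between $2\eta p$ and $4\eta p$. Run $L$ trials, with $S$, $U$, the trials and the uniform string $x$ all independent. Note that $S\cup U$ has density $u$.

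Let $H$ consist of $U$ and all $y$ with $b(y)<\beta_0$ that are popular in some trial. This set does not depend on $x$, and
$$\mathbb E|H|\le(4\eta+L\beta_0)pN\le5\eta pN.$$

Let $\Lambda$ be the set of trials that are regular for $x$. Since $\mathbb E|\Lambda|\ge\lambda L/2$,
$$\Pr\bigl[|\Lambda|\ge\lambda L/4\bigr]\ge\lambda/4.$$
Let $\xi_y$ be the indicator of $y\in\operatorname{cl}(S\cup U)$. For $l\in\Lambda$, put
$$I_l=\prod_{y\in Z_x^{(l)},\ b(y)>\beta_1}\xi_y.$$
If some $I_l=1$, then $Z_x^{(l)}\subseteq\operatorname{cl}(S\cup H)$, and so $x\in\operatorname{cl}(S\cup H)\setminus\operatorname{cl}S$.

Condition on everything except $U$. By $(*)$ and Harris's inequality, each $I_l$ has mean at least $\pi$. By Lemma 3.7, the conditional variance of $\sum_{l\in\Lambda}I_l$ is at most
$$L+\sum_{l\ne l'}\ \sum_{y\in Y_x^{(l)},\ y'\in Y_x^{(l')}}\operatorname{Cov}(\xi_y,\xi_{y'}\mid S),$$
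where $l$ and $l'$ now range over all $L$ trials.

Given $x$, the sets $Y_x^{(l)}$ and $Y_x^{(l')}$ are independent of each other and of $S$. Each inner sum therefore has expectation
$$\sigma^2\,\mathbb E\operatorname{Var}\bigl(T_x(\operatorname{cl}(S\cup U))\mid S\bigr)\le k^2\operatorname{Var}T_x(\operatorname{cl}S_u)=o(1).$$
Applying Chebyshev's inequality conditionally and then averaging gives
$$\Pr\Bigl[|\Lambda|\ge\lambda L/4,\ \sum_{l\in\Lambda}I_l=0\Bigr]\le\frac{L+o(1)}{(\pi\lambda L/4)^2}\le\frac\lambda8+o(1).$$
Consequently
$$\frac{\mathbb E|\operatorname{cl}(S\cup H)|}{N}\ge g(p)+\frac\lambda8-o(1).$$

Apply Lemma 3.5 with $v=\sqrt\eta\,p$ and pass to the limit:
$$g_\infty(s_0)+\lambda/8\le g_\infty\bigl((1+2\sqrt\eta)s_0\bigr)+5\sqrt\eta.$$
The constant $\lambda$ does not depend on $\eta$. Letting $\eta\to0$ contradicts the continuity of $g_\infty$ at $s_0$. □

### 3.5. From local to global determination

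The remaining theorems use a standard two-stage coupling.

**Lemma 3.9.** *Fix $s>s_1>0$. Along an admissible sequence, a sample at load $s$ can be coupled to contain, with probability tending to one, both a sample at load $s_1$ and $\lfloor(s-s_1)D/2\rfloor$ further independent uniform draws.*

**Proof.** The union of independent samples at loads $s_1$ and $s-s_1$ has density at most $sp_*$. The second sample has at least $(s-s_1)D/2$ elements with probability tending to one, and it is uniform given its size. □

**Theorem 3.10.** *Consider an admissible sequence of systematic additive polynomial networks with $D/P\to\infty$ and $\ln(2d)=o(\ln(D/P))$. Let $S$ be a sample at a fixed load $s$. With probability tending to one, the following hold for almost every teacher $w$.*

(a) *If $s<1$, then for all but $o(N)$ strings $x$, some weight vector agrees with $w$ on $S$ and disagrees with it on $x$.*

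(b) *If $s>1$, there is a set of $N-o(N)$ strings on which every weight vector that agrees with $w$ on $S$ gives exactly the outputs of $w$.*

**Proof.** Part (a) follows from Corollary 3.2. Part (b) rests on the next lemma, which does not use systematicity. Write $K_B=\mathbb C(F_y:y\in B)$.

**Lemma 3.11.** *In an additive polynomial network with $D>P$, let $I$ be independent and let $x_1,x_2,\dots$ be any sequence in $\operatorname{cl}I$. The number of indices $t$ for which $x_t$ is not forced by $I\cup\{x_1,\dots,x_{t-1}\}$ is at most*
$$t_*=\frac{3D\ln(2d)}{\ln(D/P)}.$$

Assume the lemma, and fix $1<s_1<s$. Let $I$ be a basis of a sample at load $s_1$. Draw $M=\lfloor(s-s_1)D/2\rfloor$ further uniform strings, and keep those that lie in $\operatorname{cl}I$.

Let $\pi_t$ be the probability that a new uniform string lies in $\operatorname{cl}I$ but is not forced by $I$ and the strings kept from the first $t$ draws. The sequence $\pi_t$ is nonincreasing, and the lemma gives $\sum_{t=0}^M\pi_t\le t_*$. Thus
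$$\pi_M\le t_*/(M+1)\to0.$$
By Theorem 3.1, a uniform string lies in $\operatorname{cl}I$ with probability tending to one. Lemma 3.9 and Markov's inequality now show that, with probability tending to one, $S$ forces all but $o(N)$ strings. Implication (1) gives (b). □

**Proof of Lemma 3.11.** Work in the field $\Omega=\mathbb C(w)$. In characteristic zero, the transcendence degree of $K_B$ equals the Jacobian rank $\rho(B)$. Hence every $F_{x_t}$ is algebraic over $K_I$. Put
$$K_t=K_{I\cup\{x_1,\dots,x_t\}},\qquad e_t=[K_t:K_{t-1}].$$
We must count the indices with $e_t\ge2$. We bound separately the number of large degrees and the number of small ones.

*Large degrees.* Complete $(F_i)_{i\in I}$ to a transcendence basis of $\Omega$ by a set $\zeta$ of weight coordinates. Each $F_i$ has degree at most $d+1$, so Bézout's theorem gives
$$[K_t:K_I]=[K_t(\zeta):K_I(\zeta)]\le[\Omega:K_I(\zeta)]\le(d+1)^{|I|}.$$
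Therefore
$$\sum_t\ln e_t\le D\ln(2d).\tag{A}$$

*An equation for a single module.* Let $x=x_t$. Differentiating the minimal polynomial of $F_x$ over $K_I$ gives
$$dF_x=\sum_{i\in I}c_i\,dF_i,\qquad c_i\in K_{I\cup\{x\}}\subseteq K_t.$$
Compare the coefficients of $da_1$. This shows that the polynomial
$$\chi(\vartheta)=\phi_x(\vartheta)-\sum_{i\in I}c_i\phi_i(\vartheta)\ \in K_t[\vartheta]\tag{5}$$
vanishes at the point $\theta_1\in\Omega^P$. Its degree is at most $d$.

Let $\bar c_i=e_t^{-1}\operatorname{Tr}_{K_t/K_{t-1}}c_i$, and let $\bar\chi$ be (5) with $\bar c_i$ in place of $c_i$. We claim that
$$\bar\chi(\theta_1)=0\ \Longrightarrow\ e_t=1.\tag{6}$$
Indeed, exchanging two modules is an automorphism of $\Omega$ that fixes every $F_y$, and hence fixes $K_{t-1}$ pointwise. So $\bar\chi(\theta_1)=0$ implies $\bar\chi(\theta_j)=0$ for every $j$. Multiplying by $a_j$ and summing gives $F_x=\sum_i\bar c_iF_i\in K_{t-1}$.

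*Small degrees.* We construct varieties $V_0\supseteq V_1\supseteq\cdots$ in $\overline\Omega^{\,P}$, each containing $\theta_1$, with $V_t$ defined and irreducible over $K_t$. The degree of such a variety means the sum of the degrees of its geometric components. Let $V_0$ be the whole space, and track the quantity
$$\Pi_t=(2d)^{\dim V_t}\deg V_t.$$
We have $\Pi_0=(2d)^P$, and always $\Pi_t\ge1$. If $e_t=1$, put $V_t=V_{t-1}$. If $e_t\ge2$, there are two cases.

Suppose first that $V_{t-1}$ is reducible over $K_t$. The absolute Galois group of $K_{t-1}$ permutes its geometric components transitively, so they share one dimension and one degree. The components over $K_t$ correspond to the orbits of a subgroup of index $e_t$. Each orbit contains at least a fraction $1/e_t$ of the geometric components. Let $V_t$ be a component over $K_t$ that contains $\theta_1$. Since there is at least one other orbit, $\Pi_t\le(1-1/e_t)\Pi_{t-1}$.

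Suppose next that $V_{t-1}$ remains irreducible over $K_t$. If $\chi$ vanished on $V_{t-1}$, so would all its conjugates over $K_{t-1}$, and so would their average $\bar\chi$. This is excluded by (6). By irreducibility, $\chi$ then vanishes identically on no geometric component. Let $V_t$ be a component over $K_t$ of $V_{t-1}\cap\{\chi=0\}$ that contains $\theta_1$. The dimension falls by one, and by Bézout's theorem the degree grows by a factor of at most $d$. Thus $\Pi_t\le\Pi_{t-1}/2\le(1-1/e_t)\Pi_{t-1}$.

Multiplying these inequalities gives
$$\sum_{t:\,e_t\ge2}\frac1{e_t}\le P\ln(2d).\tag{B}$$

Finally, put $E=\sqrt{D/P}$. By (B), at most $EP\ln(2d)$ indices have $2\le e_t\le E$. By (A), at most $D\ln(2d)/\ln E$ indices have $e_t>E$. Since $\sqrt z\ge\ln z$ for $z>1$, the two bounds sum to at most $t_*$. □

Theorem 3.10 applies to the last two examples of Section 2.2. For instance, take a generic tensor of fixed order $n\ge3$ and side $q$, with $h$ rank-one terms, where $h\to\infty$ and $h=o(q)$. With high probability, $(1+\varepsilon)nhq$ random entries determine almost all its entries uniquely among tensors with $h$ terms, whereas $(1-\varepsilon)nhq$ random entries determine almost none.

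### 3.6. Discarding binding units

Theorem 3.1 can also be applied with binding units in place of training strings. Recursive binding [20, Section 3.7.3] produces activity patterns in a space $U_1\otimes\cdots\otimes U_n$. Here $U_i\subseteq\mathbb R^q$ is spanned by the filler or role vectors used in factor $i$, and the binding units are indexed by $X$.

**Theorem 3.12.** *Fix $c>0$ and $s>1$. Let $n\to\infty$, $r\ge2$ and $q\ge(1+c)r$. Let each $U_i$ be spanned by $r$ vectors, with all the vectors chosen jointly outside a suitable null set. Retain each binding unit independently with probability $s(r/q)^n$. With probability tending to one, a single linear map recovers every pattern in $U_1\otimes\cdots\otimes U_n$ from the retained units. No set of fewer than $r^n$ units has this property.*

**Proof.** Each unit is a linear functional on a space of dimension $D=r^n$, which proves the last assertion. Outside a null set, the ranks of sets of these functionals equal their ranks when the entries of the spanning vectors are indeterminates. The group $G$ permutes these indeterminates, so the matroid is invariant. The sequence is admissible.

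Put $\kappa=q/r$. We first show that a subspace $V$ of patterns supported on a fraction $\mu$ of the units satisfies
$$\dim V\le r^n\mu^\kappa.\tag{7}$$
Use induction on $n$, the case $n=0$ being immediate. Slice along the first index, and order the support fractions of the slices as $\mu_1\ge\dots\ge\mu_q$. By genericity any $r$ slices determine a pattern, so
$$\dim V\le r^{n-1}\sum_{i>q-r}\mu_i^\kappa.$$
It remains to check that the seminorm $(r^{-1}\sum_{i>q-r}|\mu_i|^\kappa)^{1/\kappa}$ is at most $q^{-1}\sum_i\mu_i$. Every nonincreasing nonnegative vector is a nonnegative combination of vectors consisting of $t$ ones followed by zeros. For these vectors the claim follows from Bernoulli's inequality, $(t/q)^\kappa\ge1-(q-t)/r$. This proves (7).

Take a sample at load $s_1\in(1,s)$. By (3) and Theorem 3.1, the patterns that vanish on it form a space of dimension $J$ with $\mathbb EJ=o(D)$. Now add uniformly random units one at a time. While this space has dimension $j\ge1$, inequality (7) shows that the next unit lowers the dimension with probability at least $(j/D)^{1/\kappa}$. The expected number of draws needed to reach dimension zero is therefore at most
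$$\mathbb E\sum_{j=1}^J(D/j)^{1/\kappa}\le\frac{D\;\mathbb E\,(J/D)^{1-1/\kappa}}{1-1/\kappa}=o(D),$$
because $1-1/\kappa\ge c/(1+c)$. By Markov's inequality and Lemma 3.9, restriction to the retained units is injective with probability tending to one. □

## 4. Conclusion

These results have several limitations. They concern exact outputs and uniform sampling, and they give no rate of convergence, bound on numerical conditioning, or efficient procedure for finding weights. For nonlinear networks, the storage result covers only small changes of the targets. Global uniqueness has been proved only for additive polynomial networks under the degree condition of Theorem 3.10. For logistic networks the conclusion remains local.

The exceptional strings in Corollary 3.2 cannot be removed in general. If the alphabet is large enough relative to $n$, a sample at fixed load for the linear associator omits some filler/role binding altogether.

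Within these limits, the capacity question raised in [20] has the same answer with hidden units as without them. For admissible sequences of systematic networks, the relations created by shared constituents have asymptotically no effect on random data until the sample size reaches $D$. Just beyond that point they determine the response to almost every structure, locally in general and uniquely for the additive networks of Theorem 3.10.
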